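# COVERING A STREAM OF POINTS WITH FIXED SIZE HYPERSQUARES: THE LIMITS OF SMALL MEMORY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Gonzalez gave fast algorithms with approximation bounds $2^d$ and $2^{d-1}$ for covering points in $d$-space by the fewest hypersquares of a given size. We show that both numbers are exact thresholds when memory is small. The dimension is fixed, coordinates are integers of $O(\log n)$ bits, and the input is a stream of at most $n$ items in adversarial order.

For $d\ge2$, a randomized $p$-pass algorithm that estimates the optimum within a constant ratio below $2^{d-1}$ needs $\Omega(n^{1/p}/p^2)$ bits. Every ratio above $2^{d-1}$ is attained with constantly many passes and $O(\log^2 n)$ bits. For one pass the threshold is exactly $2^{d-1}+\frac12$. If points may also be deleted, it is exactly $2^d$ for every fixed number of passes. The lower bounds use no complexity assumption, and they also hold for the packing problem.

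**KEYWORDS:** covering by hypersquares, independent points, data streams, memory lower bounds, round elimination, perfect codes.

## I. INTRODUCTION.

Let $P$ be a finite set of points in $d$-space. A *hypersquare* is a closed axis-parallel cube of side $D$. The $CS_d$ problem asks for the fewest hypersquares that cover $P$, and we write $F_{opt}$ for their number. Two points are *independent* if they differ by more than $D$ in some coordinate. The packing problem asks for the largest number $\alpha$ of pairwise independent points of $P$. Clearly $\alpha\le F_{opt}$.

Gonzalez [G] gave four fast algorithms for $CS_d$. Algorithms MS and SA have approximation bound $2^d$, and OMS and PARTITION_FIRST have bound $2^{d-1}$. With enough time and memory one can do much better, by the approximation schemes of [HM] and [G]. But the fast algorithms also need to remember very little. MS and SA can be run in one scan of the input with $O(F_{opt})$ words, and so can OMS once the input is sorted. We ask how far the two bounds can be improved without giving up this economy.

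Our model is the usual one for data streams. The algorithm is given an integer $D\ge1$ and a bound $n$ on the length of the stream. It reads the stream $p$ times in the same adversarial order, and keeps at most $S$ bits between items. Each item inserts a point. Where we say so, an item may instead delete a point that is present.

The coordinates are nonnegative integers. They and $D$ are at most $n^\kappa$ for a constant $\kappa$. Our algorithms work for every $\kappa$, and $\kappa=2^d$ suffices for our lower bounds. A *$\rho$-estimator* outputs, on every input and with probability at least $2/3$, a number $F$ with $F_{opt}\le F\le\rho F_{opt}$. Hidden constants may depend on $d$, $\kappa$, $\rho$ and $\varepsilon$, and in the upper bounds also on $p$.

For $d=1$, where covering and packing have the same optimum, the one-pass threshold is $3/2$ ([EHR], [CP]). It rises to $2$ with deletions [BCW]. For covering by squares in the plane, Liaw, Liu and Reiss [LLR] obtain ratio $3+\varepsilon$ in one pass and $2+\varepsilon$ in $O(1/\varepsilon)$ passes. Their lower bound for squares is $3/2$. For packing squares in one pass, Cormode, Dark and Konrad [CDK] obtain ratio $3$ and prove a lower bound of $5/2$ through their chained index problem. For these two problems we know of no earlier streaming lower bound on the ratio that grows with $d$, and none for more than one pass.

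Table I lists our results. They determine the one-pass threshold for covering in every dimension. They also show that the ratio $2+\varepsilon$ of [LLR] cannot be brought below $2$ by any fixed number of passes.

Table I. Memory needed to estimate $F_{opt}$ in fixed dimension $d$.

| model | a constant ratio below | needs this many bits | ratio attained with $O(\log^2n)$ bits |
|---|---|---|---|
| $p$ passes, $d\ge2$ | $2^{d-1}$ | $\Omega(n^{1/p}/p^2)$ | $2^{d-1}(1+\frac1{2p})+\varepsilon$ |
| one pass | $2^{d-1}+\frac12$ | $\Omega(n)$ | $2^{d-1}+\frac12+\varepsilon$ |
| one pass, deletions | $2^d$ | $\Omega(n)$ | $2^d+\varepsilon$ |
| $p$ passes, deletions | $2^d$ | $\Omega(n^{1/(2^{d+1}p)}/p^2)$ | $2^d+\varepsilon$ |

The lower bounds allow unlimited computation and a free read-only random string. They apply equally to algorithms that report a cover, since its size is an estimate. On our instances $F_{opt}$ is bounded by a constant, so memory $f(F_{opt})\log^{O(1)}n$ is ruled out for every function $f$.

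The main contributions are the lower bounds and the one-pass algorithm. For $d=2$, the constant $5/2$ in the second row is the one that [CDK] found for packing. The remaining algorithms adapt known methods and are included to show that the lower bounds are tight. Section II contains the lower bounds, section III the algorithms, and section IV the packing problem and the questions left open.

## II. LOWER BOUNDS FOR THE $CS_d$ PROBLEM.

All the constructions start from a secretly translated grid whose spacing is slightly more than $D$. The grid points are pairwise independent, and the algorithm has to find out whether they are in the input. Each of them is concealed among decoys that lie in two opposite orthants at that point. The orthants are chosen so that the decoys occupy only two out of every $2^d$ cells of the grid. This accounts for the ratio $2^{d-1}$.

Subsection (A) gives the communication game that does the concealing. The other three subsections give the geometry.

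### (A) THE HIDDEN WORD GAME.

The game is a form of pointer jumping on a tree ([CCM], [CW]), and for one pass it is close to the chained index problem of [CDK]. We analyze it by round elimination ([MNSW], [GM]). The method is standard, but our players receive some extra information, so we give the whole proof.

There are $k$ players, numbered $1,\dots,k$, and a referee, numbered $0$. Fix an integer $m\ge1$ and a *schedule* $\pi=(\pi_1,\dots,\pi_T)$, which is a sequence of players. An instance consists of a bit $z$, a word $w\in\{0,\dots,m-1\}^T$, and a *view* $x_i$ for each $i=0,\dots,k$. A random instance is drawn recursively.

If $\pi$ is empty, then $z$ is uniform and $w$ is the empty word. Every player's view is $z$, and the referee's view is empty.

If $\pi$ consists of a player $b$ followed by a schedule $\pi'$, draw $m$ independent instances $G^0,\dots,G^{m-1}$ for $\pi'$. A superscript $j$ marks anything that belongs to $G^j$. Independently, draw a uniform $J\in\{0,\dots,m-1\}$. Put $Y^j=x_b^j$, $Y=(Y^0,\dots,Y^{m-1})$ and $Y^{<J}=(Y^0,\dots,Y^{J-1})$. The new instance is

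$$z=z^J,\qquad w=Jw^J,\qquad x_b=Y,\qquad x_i=(J,\,Y^{<J},\,x_i^J)\quad\text{for all } i\ne b,$$

where $Jw^J$ is the letter $J$ followed by $w^J$. The last formula includes the referee.

In a *protocol*, player $\pi_t$ writes $S$ bits on a common board at step $t$, for $t=1,\dots,T$. The referee then guesses $z$. Each participant sees the board and its own view, and may use public and private coins.

**Lemma 1:** The guess is correct with probability at most $\frac12+T\sqrt{S/m}$. Hence a protocol that succeeds with probability at least $2/3$ has $S\ge m/(36T^2)$.

**Proof:** We use induction on $T$. For $T=0$ the referee has no information about $z$.

Let $T\ge1$, and fix the coins so that the success probability does not decrease. The first message $M$ is now a function of $Y$. Put $R=(J,Y^{<J},M)$. The instance $G^J$ is independent of $(J,Y^{<J})$, and $J$ is independent of $(G^0,\dots,G^{m-1})$. The mutual information of $G^J$ and $R$ therefore satisfies

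$$I(G^J;R)=\frac1m\sum_j I(G^j;M\mid Y^{<j})=\frac1m\sum_j I(Y^j;M\mid Y^{<j})=\frac{I(Y;M)}m\le\frac Sm .$$

The second equality holds because, given $Y^0,\dots,Y^j$, the message depends only on the later entries of $Y$, which are independent of $G^j$. By Pinsker's inequality, the law of $(R,G^J)$ is within total variation distance $\sqrt{S/m}$ of the product of its marginals.

We now define a protocol for $\pi'$. Let its instance be $G'$, with views $x_i'$.

1. The public coins draw $R=(J,Y^{<J},M)$ from its marginal law.
2. Each participant $i\ne b$ forms the view $(J,Y^{<J},x_i')$.
3. Player $b$ privately draws $Y$ from its conditional law given $R$ and $Y^J=x_b'$. If this event has probability zero, $Y$ is arbitrary.
4. The original protocol is run from its second step, with $M$ as the first message.

In the original game, the conditional law of $Y$ given $(R,G^J)$ depends only on $(R,Y^J)$. So if $(R,G')$ had the law of $(R,G^J)$, the simulation would be exact. In fact it has the product law, and so the success probability drops by at most $\sqrt{S/m}$. The induction hypothesis for $\pi'$ completes the proof. □

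We associate a set of words $X_i$ with each player. For the empty schedule, $X_i$ consists of the empty word if $z=1$, and $X_i=\emptyset$ if $z=0$. In the recursive step,

$$X_b=\bigcup_{j=0}^{m-1} jX_b^j,\qquad X_i=JX_i^J\quad(i\ne b),$$

where $jX$ is obtained by prefixing the letter $j$ to every word of $X$. These sets have four properties.

* **(X1)** The view $x_i$ determines $X_i$. If $i$ occurs $p$ times in $\pi$, then $|X_i|\le m^p$.
* **(X2)** $w\in X_i$ if and only if $z=1$.
* **(X3)** If $v\in X_i$ and $v\neq w$, then the first position $t$ with $v_t\ne w_t$ has $\pi_t=i$.
* **(X4)** The referee's view determines $w$. It also determines the words of $X_i$ that precede $w$ lexicographically.

All four follow by induction. The words that begin with $J$ are handled by the hypothesis for $G^J$. A word that begins with another letter occurs only in $X_b$, and it differs from $w$ at position $1$, where $\pi_1=b$. Those that begin with a letter smaller than $J$ are determined by $Y^{<J}$. The bound on $|X_i|$ is multiplied by $m$ only when $i=b$.

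The game is linked to streams as follows. Let $\pi$ be the list $1,\dots,k$ repeated $p$ times, so that $T=kp$. Suppose each player computes a segment of a stream from its view. The players can then run a $p$-pass algorithm on the concatenation of the segments. Each processes its segment in turn and writes the memory state on the board, and the public coins serve as the random string. The referee computes the output from the last state. When $p=1$, the referee may first append a segment of its own.

### (B) ANY FIXED NUMBER OF PASSES.

We begin with notation that is used in all the constructions. Give each player $i$ a direction $\sigma_i\in\{-1,1\}^d$. Put $D=m^T$. For a word $v$ and a *site* $a\in\mathbb Z^d$, define

$$\varphi(v)=\sum_{t=1}^T v_t\,m^{T-t}\,\sigma_{\pi_t},\qquad q(a,v)=(D+1)a+\varphi(v).$$

Our streams consist of points $q(a,v)$ with $a\ge0$. Adding $D$ to every coordinate makes them nonnegative, and we suppress this translation. We call $q(a,w)$ the *hidden point* of site $a$. Hidden points of different sites are independent.

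For $c\in\mathbb Z^d$, define the *room*

$$B_c=\varphi(w)+(D+1)c+[1,D]^d .$$

It fits in one hypersquare. The *corners* of $c$ are the sites in $c+\{0,1\}^d$. Every site $a$ is a corner of exactly one vector $e(a)$ with all coordinates even, and of exactly one vector $o(a)$ with all coordinates odd. Put

$$\sigma(a)=e(a)-o(a)=\big((-1)^{a_1},\dots,(-1)^{a_d}\big).$$

**Lemma 2:** The map $q$ is injective. Moreover, let $v\ne w$, and let $t$ be the first position where they differ. If $\sigma_{\pi_t}=\pm\sigma(a)$, then $q(a,v)$ lies in $B_{e(a)}$ or in $B_{o(a)}$. If $\sigma_{\pi_t}=\sigma(a)$ and $v_t>w_t$, it lies in $B_{e(a)}$.

**Proof:** Let $y=\varphi(v)-\varphi(w)$. In each coordinate, position $t$ contributes at least $m^{T-t}$ in absolute value. The later positions together contribute at most $m^{T-t}-1$. Hence $1\le|y_j|\le D-1$ for every $j$, and the sign vector of $y$ is $\mathrm{sign}(v_t-w_t)\,\sigma_{\pi_t}$. These bounds hold for any two distinct words, which shows that $q$ is injective.

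Put $c_j=a_j$ if $y_j>0$, and $c_j=a_j-1$ if $y_j<0$. The $j$th coordinate of $q(a,v)-\varphi(w)-(D+1)c$ is then $y_j$ or $D+1+y_j$, respectively. In both cases it lies in $[1,D]$, so $q(a,v)\in B_c$. If the sign vector of $y$ is $\sigma(a)$, then $c=e(a)$. If it is $-\sigma(a)$, then $c=o(a)$. □

Now take $k=2^{d-1}$ players. Their directions are the vectors of $\{-1,1\}^d$ whose first entry is $1$. Let $L$ be odd, and use the sites in $\{0,\dots,L-1\}^d$. Site $a$ *belongs* to the unique player $i$ with $\sigma_i=\pm\sigma(a)$. The segment of player $i$ lists the points $q(a,v)$ for all sites $a$ that belong to $i$ and all $v\in X_i$. By (X1), the stream has at most $L^dm^p$ items.

If $z=1$, all hidden points are present by (X2). Therefore

$$F_{opt}\ge\alpha\ge L^d. \tag{1}$$

Let $\Lambda$ be the set of integer vectors whose coordinates are all even or all odd, and let $\Lambda_L=\Lambda\cap\{-1,\dots,L-1\}^d$. If $z=0$, then (X2), (X3) and Lemma 2 put every point of the stream in a room $B_c$ with $c\in\Lambda_L$. Therefore

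$$F_{opt}\le|\Lambda_L|=2\left(\frac{L+1}2\right)^d=\frac{(L+1)^d}{2^{d-1}}. \tag{2}$$

For $d=2$, the two players hold an increasing and a decreasing chain of offsets $\varphi(v)$, which cross at $\varphi(w)$. This resembles the crossing curves used in lower bounds for planar linear programming ([CC], [AKZ]).

**Theorem 1:** Fix $d\ge2$ and $1\le\rho<2^{d-1}$. For every $p\ge1$, a $p$-pass $\rho$-estimator for $CS_d$ needs $\Omega(n^{1/p}/p^2)$ bits. In particular, polylogarithmic memory requires $\Omega(\log n/\log\log n)$ passes.

**Proof:** Choose an odd $L$ with $\rho<2^{d-1}(L/(L+1))^d$. For $n\ge L^d$, put $m=\lfloor(n/L^d)^{1/p}\rfloor$. The stream then has at most $n$ items, and its coordinates are at most $(L+1)(D+1)\le4n^{k}$.

By (1) and (2), a correct estimate is at least $L^d$ if $z=1$ and less than $L^d$ if $z=0$. So the referee finds $z$ with probability at least $2/3$. Lemma 1 gives

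$$S\ge\frac m{36k^2p^2}\ge\frac{n^{1/p}}{18\,(4L)^d\,p^2}.$$

For the last statement, suppose that $S$ is polylogarithmic and $p\le\log n$. Then $n^{1/p}$ is polylogarithmic, and so $p=\Omega(\log n/\log\log n)$. □

### (C) ONE PASS.

With one pass, the referee may insert hidden points itself, since it knows $w$. It does not know $z$, so these points are present in both cases. They need no decoys, and this lets us leave some rooms empty. On the other hand, the hypersquare that covers a room can reach only one hidden point. The best arrangement is thus one in which every occupied room has exactly one of the referee's points. A perfect code in $\Lambda$ provides it. We obtain the code from a modular checksum, as in the classical construction for the Lee metric [GW].

Put $Q=2^d+1$, and let

$$h(c)=\sum_{j=1}^d2^{j-1}c_j \bmod Q .$$

Call $c\in\Lambda$ *vacant* if $h(c)=0$. Call a site $a$ *exposed* if $e(a)$ or $o(a)$ is vacant.

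**Lemma 3:** For no site $a$ are $e(a)$ and $o(a)$ both vacant. Every nonvacant $c\in\Lambda$ has exactly one exposed corner.

**Proof:** As $s$ ranges over $\{-1,1\}^d$, the sum $\sum_j2^{j-1}s_j$ takes each odd value between $-(2^d-1)$ and $2^d-1$ once. None of these values is divisible by $Q$. Any two differ by an even number of absolute value less than $2Q$, so they are distinct modulo the odd number $Q$. Thus $h$ maps $\{-1,1\}^d$ bijectively onto the nonzero residues.

The first claim follows because $e(a)-o(a)\in\{-1,1\}^d$. For the second, let $a$ run through the corners of $c$. One of $e(a)$ and $o(a)$ is $c$, and the other runs once through $c+\{-1,1\}^d$. Since $h(c)\ne0$, exactly one vector of this set is vacant. □

We modify the stream of subsection (B), with $p=1$. The players skip the exposed sites. The referee then appends the hidden point of each exposed site in $\{0,\dots,L-1\}^d$, which it can compute by (X4). There are at most $L^dm$ items. If $z=1$, all hidden points are present, so (1) still holds.

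Suppose $z=0$. Every point inserted by a player lies in a room $B_c$ with $c\in\Lambda_L$ nonvacant. Every point inserted by the referee is the hidden point of the unique exposed corner of such a $c$. Write that corner as $c+\delta$, with $\delta\in\{0,1\}^d$. The hypersquare

$$\varphi(w)+(D+1)c+\delta+[0,D]^d$$

contains both $B_c$ and $q(c+\delta,w)$. Hence one hypersquare for each nonvacant $c\in\Lambda_L$ covers the stream.

To count these vectors, let $L+1$ be a multiple of $2Q$. Fix the parity of $c$ and the coordinates $c_2,\dots,c_d$. Then $c_1$ runs through $(L+1)/2$ consecutive terms of a progression with difference $2$, and so it takes all residues modulo $Q$ equally often. Exactly a fraction $1/Q$ of $\Lambda_L$ is therefore vacant. For $z=0$ we obtain

$$F_{opt}\le\frac{(L+1)^d}{2^{d-1}}\cdot\frac{2^d}{2^d+1}=\frac{(L+1)^d}{2^{d-1}+\frac12}. \tag{3}$$

**Theorem 2:** Fix $d\ge1$ and $1\le\rho<2^{d-1}+\frac12$. A one-pass $\rho$-estimator for $CS_d$ needs $\Omega(n)$ bits.

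**Proof:** Choose $L$ so that $2Q$ divides $L+1$ and $\rho<(2^{d-1}+\frac12)(L/(L+1))^d$. Put $m=\lfloor n/L^d\rfloor$. By (1) and (3), comparing a correct estimate with $L^d$ reveals $z$. Lemma 1, with $T=2^{d-1}$, gives $S\ge m/(9\cdot4^d)$. □

### (D) STREAMS WITH DELETIONS.

Deletions allow us to remove the decoys on one side of each hidden point. We use only the $2^d$ sites $a\in\{0,1\}^d$. They all have $e(a)=0$, and we arrange that all surviving decoys lie in the single room $B_0$.

For one pass, take one player for each site $a$, with direction $\sigma(a)$. This player inserts $q(a,v)$ for all $v\in X_a$. The referee then deletes those points for which $v$ precedes $w$ lexicographically, which is possible by (X4). If $z=1$, all $2^d$ hidden points survive. If $z=0$, then (X2), (X3) and Lemma 2 put every survivor in $B_0$.

With several passes the referee cannot contribute to the stream, so the players must make the deletions. For each site $a$, take an *inserter* $a^+$ and a *deleter* $a^-$. Both have direction $\sigma(a)$, and we call them *partners*. There are now $k=2^{d+1}$ players, and we number all inserters before all deleters.

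We define new sets of words $Z_i$. For the empty schedule, $Z_i$ consists of the empty word if $i$ is an inserter and $z=1$. Otherwise $Z_i=\emptyset$. In the recursive step, let $b'$ be the partner of $b$, and put

$$Z_b=\bigcup_{j=0}^{m-1}jZ_b^j,\qquad Z_{b'}=\Big(\bigcup_{j<J}jZ_b^j\Big)\cup JZ_{b'}^J\cup E,\qquad Z_i=JZ_i^J\quad(i\ne b,b').$$

If $b'$ is an inserter, $E$ is the set of all words of the current length whose first letter exceeds $J$. If $b'$ is a deleter, $E=\emptyset$. By induction, the view $x_i$ determines $Z_i$. For $b'$, this uses the fact that its view contains $Y^{<J}$.

**Lemma 4:** For every site $a$ we have $Z_{a^-}\subseteq Z_{a^+}$. The difference $Z_{a^+}\setminus Z_{a^-}$ contains $w$ if and only if $z=1$. If $v\ne w$ is in the difference and $t$ is the first position with $v_t\ne w_t$, then $\pi_t\in\{a^+,a^-\}$ and $v_t>w_t$.

**Proof:** The claims hold for the empty schedule. In the recursive step, the words that begin with $J$ satisfy them by the induction hypothesis for $G^J$. If $b\notin\{a^+,a^-\}$, the two sets contain no other words.

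Now let $b\in\{a^+,a^-\}$. The two sets agree on the words whose first letter is smaller than $J$. Among the words whose first letter is larger than $J$, either the inserter has all or the deleter has none. This proves the inclusion. Any such word in the difference has $t=1$, $\pi_1=b$ and $v_1>J=w_1$. □

Player $a^+$ inserts $q(a,v)$ for $v\in Z_{a^+}$, and player $a^-$ deletes $q(a,v)$ for $v\in Z_{a^-}$. By Lemma 4 and the injectivity of $q$, each deletion removes a point that is present. If $z=1$, the $2^d$ hidden points survive. If $z=0$, Lemmas 2 and 4 put every survivor in $B_0$.

**Theorem 3:** Fix $d\ge1$ and $1\le\rho<2^d$. On streams with deletions, a one-pass $\rho$-estimator for $CS_d$ needs $\Omega(n)$ bits. For every $p\ge1$, a $p$-pass $\rho$-estimator needs $\Omega(n^{1/(2^{d+1}p)}/p^2)$ bits.

**Proof:** In both constructions $\alpha\ge2^d$ if $z=1$, and $F_{opt}\le1$ if $z=0$. So a correct estimate reveals $z$. The first stream has at most $2^{d+1}m$ items, and we take $m=\lfloor n/2^{d+1}\rfloor$. The second has at most $km^{kp}$ items, with $k=2^{d+1}$, and we take $m=\lfloor(n/k)^{1/(kp)}\rfloor$. In both cases the coordinates are at most $3D\le n^{2^d}$. Now apply Lemma 1, with $T=2^d$ and $T=kp$ respectively. □

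## III. MATCHING ALGORITHMS.

As in [G], a *g-square* is a cell $\prod_j[i_jD,(i_j+1)D)$ of the fixed grid, where the $i_j$ are integers. A hypersquare meets two consecutive grid intervals along each axis, and so it meets $2^d$ g-squares. The number of nonempty g-squares therefore lies between $F_{opt}$ and $2^dF_{opt}$. Algorithm SA outputs one hypersquare for each of them.

### (A) REDUCTION TO BLOCKS.

We first reduce the problem to regions of constant size. This is the shifting method of [HM], whose streaming form appears in [CP] and [LLR]. We need rectangular regions, so we include a proof. It uses the level sampling of [BJKST].

Fix positive integers $l_1,\dots,l_d$. Group the g-squares into a periodic array of *blocks* of shape $l_1\times\dots\times l_d$. The array has $\prod_jl_j$ possible offsets. Put $\lambda=\prod_j(1+1/l_j)$.

**Lemma 5:** Suppose that a deterministic $p$-pass procedure, using $s\ge\log n$ bits, covers the points inserted in one block within ratio $\rho$. Then $p$ passes suffice for each of the following tasks.

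1. Report a cover of $P$ within ratio $\rho\lambda$, using $O(sF_{opt})$ bits.
2. Estimate $F_{opt}$ within ratio $\rho\lambda+\varepsilon$, for any fixed $\varepsilon>0$, using $O(s\log n)$ bits.

Part 2 also holds for a randomized procedure that fails with probability at most $n^{-2}$.

**Proof:** Consider the two grid intervals that a hypersquare meets along axis $j$. They are separated by a block boundary for exactly one of the $l_j$ offsets along that axis. On average over all offsets, a hypersquare thus meets $\lambda$ blocks. So for some offset the optima of the blocks sum to at most $\lambda F_{opt}$. Every offset has at most $2^dF_{opt}$ nonempty blocks. For part 1, run the procedure on all nonempty blocks of all offsets, and report the best union.

For part 2, fix an offset with $N\ge1$ nonempty blocks. Their covers have sizes between $1$ and $C=\rho\prod_jl_j$. Let $W$ be the sum of these sizes. Choose a small constant $\delta>0$, and then a large constant $K\ge1/\delta$.

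Hash the blocks to uniform strings of $\lceil\log_2n\rceil$ bits by a pairwise independent function, which takes $O(\log n)$ bits to store. *Level* $j$ consists of the nonempty blocks whose string begins with $j$ zeros. Run the procedure on the blocks of every level, but abandon a level as soon as it has more than $K$ blocks. Let $W_j$ be $2^j$ times the sum of the cover sizes at level $j$. We estimate $W$ by $W_j$ for the least level $j$ that is not abandoned.

The variable $W_j$ has mean $W$ and variance at most $2^jCW$. Since $W\ge N$, Chebyshev's inequality gives

$$\Pr\big[\,|W_j-W|>\delta W\,\big]\le\frac{2^jC}{\delta^2N}.$$

Let $j^*$ be the least $j\ge0$ with $N\le\delta K2^j$. If $j^*=0$, the estimate is exact. Otherwise $\sum_{j\le j^*}2^j<4N/(\delta K)$, and by Markov's inequality level $j^*$ is abandoned with probability at most $\delta$. The estimate is therefore within $\delta W$ of $W$, except with probability at most $\delta+4C/(\delta^3K)$.

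Do this for all offsets, and output the least estimate divided by $1-\delta$. Suitable $\delta$ and $K$ give ratio $\rho\lambda+\varepsilon$ with probability at least $3/4$.

For a randomized procedure, assign coins to every block independently of the hash functions. With probability $1-O(1/n)$ the procedure would succeed on all nonempty blocks. Conditioned on such coins, the argument above applies unchanged. □

### (B) AGGREGATION WITH BOUNDING BOXES.

A small addition to algorithm SA nearly halves its approximation bound. For each nonempty g-square we remember the bounding box of its points, and at the end we merge the boxes.

```
Algorithm BOXES( P, D )
 for each point x of the stream do
   enlarge the box stored for the g-square of x so that it contains x;
 endfor
 partition the stored boxes into as few groups as possible,
   such that each group fits in one hypersquare;
 output one hypersquare for each group;
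end of algorithm BOXES
```

The analysis is a count of the kind used for local search in set packing [HS]. Fix an optimal cover. Call a nonempty g-square *private* if some hypersquare of this cover contains all of its points, and assign it to one such hypersquare. That hypersquare also contains the stored box. Let $r$ be the number of hypersquares that are assigned at least one private g-square. Let $t$ be the number of nonempty g-squares that are not private.

Each of these $t$ g-squares meets at least two hypersquares of the cover, and there are at least $r$ private g-squares. Counting incidences gives $r+2t\le2^dF_{opt}$. One admissible partition groups the private boxes by their hypersquare and leaves every other box alone. The number of groups found is therefore at most

$$r+t\le2^{d-1}F_{opt}+\frac r2\le\Big(2^{d-1}+\frac12\Big)F_{opt}. \tag{4}$$

**Theorem 4:** On streams without deletions, algorithm BOXES reports a cover within ratio $2^{d-1}+\frac12$, in one pass and with $O(F_{opt}\log n)$ bits. For fixed $\varepsilon>0$, ratio $2^{d-1}+\frac12+\varepsilon$ is attained in one pass with the same memory and $O(n\log(2F_{opt}))$ time. There is also a one-pass estimator with the latter ratio that uses $O(\log^2n)$ bits.

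**Proof:** At most $2^dF_{opt}$ boxes are stored, and their partitions can be enumerated within the stated memory. Together with (4), this proves the first claim.

For the other two, use BOXES as the procedure in Lemma 5, with all $l_j$ equal to a large constant. A block holds $O(1)$ boxes. So $s=O(\log n)$, and the enumeration takes constant time per block. For the time bound, keep the nonempty blocks in balanced search trees. □

### (C) SEVERAL PASSES AND DELETIONS.

To approach $2^{d-1}$ we use the slabs of PARTITION_FIRST [G] and simulate the greedy rule pass by pass, as [LLR] do in the plane. Take blocks of shape $2p\times1\times\dots\times1$, so that $\lambda=2^{d-1}(1+\frac1{2p})$. Within a block only the first coordinate matters.

```
Algorithm TWO_ENDS( block, D, p )
 for i = 1 to p do
   in one pass, find the least and the greatest first coordinate,
     x and y, of the points not yet covered;
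   if there are no such points then stop;
   if y - x <= D then add [x, x+D] to the cover and stop;
   add [x, x+D] and [y-D, y] to the cover;
 endfor
end of algorithm TWO_ENDS
```

Each interval is placed at an input value, and these values are pairwise more than $D$ apart. A block contains at most $2p$ such values. If the algorithm completes $p$ iterations without stopping, it has already found $2p$ of them, so no uncovered point can remain. The cover is therefore complete and optimal.

**Theorem 5:** Fix $p\ge1$ and $\varepsilon>0$. Without deletions, there is a $p$-pass estimator with ratio $2^{d-1}(1+\frac1{2p})+\varepsilon$. With deletions, there is a one-pass estimator with ratio $2^d+\varepsilon$. Both use $O(\log^2n)$ bits.

**Proof:** For the first, apply Lemma 5 to TWO_ENDS.

For the second we use the following result of [KNW]. Suppose a vector of dimension $n^{O(1)}$, initially zero, receives $n$ updates of $\pm1$. For fixed $\delta>0$, its number of nonzero entries can be estimated within a factor $1\pm\delta$, with probability $2/3$, in one pass and with $O(\log^2n)$ bits. Apply this to the vector that counts the points in each g-square, and divide the result by $1-\delta$. □

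Finally we show that the exponent $1/p$ in Theorem 1 cannot be improved in general. The method is the repeated sampling used for streaming set cover [HIMV].

Take blocks of shape $l\times\dots\times l$. In each pass, use reservoir sampling to draw $r$ independent uniform samples from the items of the block that are not yet covered. Then add an optimal cover of the sample to the solution. After $p$ passes, the solution has at most $p$ times as many hypersquares as an optimal cover of the block.

**Theorem 6:** Fix $p\ge1$ and $\varepsilon>0$. Without deletions, there is a $p$-pass $(p+\varepsilon)$-estimator that uses $O(n^{1/p}\log^3n)$ bits. Hence for fixed $p<\rho<2^{d-1}$, the memory bound of Theorem 1 is tight within a factor $O(\log^3n)$.

**Proof:** The cover of a sample has at most $l^d$ hypersquares. We may assume that the least corner of each has nonnegative integer coordinates at most $n^\kappa$. There are only $n^{O(1)}$ such families.

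Consider a family that misses at least a fraction $n^{-1/p}$ of the uncovered items. It covers the whole sample with probability at most $\exp(-rn^{-1/p})$. By a union bound, some $r=O(n^{1/p}\log n)$ ensures, with probability at least $1-n^{-2}$, that no pass selects such a family. In that case fewer than $n\,(n^{-1/p})^p=1$ items are uncovered at the end. The procedure uses $O(n^{1/p}\log^2n)$ bits. Now apply Lemma 5 with a large constant $l$. □

## IV. DISCUSSION.

Theorems 1, 2 and 3 hold unchanged for estimating the packing number $\alpha$. In each construction, the case $z=1$ has many independent points, and the case $z=0$ has a small cover.

The estimators of Theorem 5 also have the same ratios for $\alpha$. Split the slabs of g-squares parallel to the first axis into $2^{d-1}$ classes by the parities of their indices. Points in different slabs of one class are independent, and within a slab covering and packing have the same optimum. So the optima of the slabs sum to at most $2^{d-1}\alpha$. Cutting the slabs into blocks multiplies this sum by at most $1+\frac1{2p}$ for the best offset. Similarly, splitting the g-squares into $2^d$ parity classes shows that at most $2^d\alpha$ of them are nonempty. The thresholds $2^{d-1}$ and $2^d$ therefore hold for packing as well.

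We leave three questions open.

1. Without deletions, and for a fixed $p\ge2$, we have only placed the threshold between $2^{d-1}$ and $2^{d-1}+\min\{\frac12,\,2^{d-2}/p\}$. Does some fixed number of passes already reach $2^{d-1}$ when $d\ge2$?
2. The analysis of BOXES compares it with $F_{opt}$ and not with $\alpha$. Is $2^{d-1}+\frac12$ also the one-pass threshold for packing? For $d=2$ this is the gap left in [CDK].
3. On input sorted by the first coordinate, OMS attains $2^{d-1}$ in one pass. Theorem 2 shows that no one-pass algorithm with small memory can do so on unsorted input. For sorted input with ties and $d\ge2$, the same theorem in dimension $d-1$ gives the lower bound $2^{d-2}+\frac12$, by adding a constant first coordinate. What is the threshold in this case?
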